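# The Minimal Uncertainty of Discrete Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete probability flow of Zhang et al. makes the output of a discrete diffusion model more predictable from its initial point, but not deterministic. They measured the remaining uncertainty by the conditional standard deviation (CSD) and asked for a process with minimal uncertainty. We determine the optimal exponent in their model, which has $K$ dimensions and $S$ states per dimension, for smooth positive data, fixed $K$ and large $S$. We first show that the discrete probability flow has CSD of order $\sqrt S$, and that no Markov sampler improves this order when $K=1$. We then prove that every continuous-time Markov sampler with bounded jumps has CSD $\Omega(S^{1/(2K)})$. Finally, for $S$ a power of two, we construct a sampler with bounded jumps and the exact diffusion marginals whose CSD is $S^{1/(2K)+o(1)}$.

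## 1 Introduction

A continuous diffusion model can be sampled by an ordinary differential equation, so that the initial point, or *seed*, determines the output [1]. On a finite state space this is impossible in general, because a map cannot split mass. Zhang et al. [2] introduced the *discrete probability flow* (DPF) as a substitute. It cancels opposite flows between neighboring states, and their experiments show a large reduction of the CSD. In their appendix they raise the problem of finding a process with minimal uncertainty.

It is natural to expect that little is left to gain once opposite flows have been cancelled. We show that this is true only in dimension one. Firstly, we prove that the CSD of DPF has order $\sqrt S$ in every dimension. Secondly, we use a duality with the voter model to bound the CSD of all Markov samplers from below. Lastly, we build a sampler that attains the exponent of the lower bound. The minimal uncertainty turns out to be essentially the $K$-th root of the uncertainty of DPF.

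| Sampler | CSD | Propositions |
|---|---|---|
| DPF, any $K$ | $\Theta(\sqrt S)$ | 1 |
| Best Markov sampler, $K=1$, arbitrary jumps | $\Theta(\sqrt S)$ | 1, 4 |
| Best Markov sampler, $K\ge2$, jumps of length at most a fixed $r\ge12K$, $S$ a power of two | $S^{1/(2K)+o(1)}$ | 3, 6 |

All proofs are in the Appendix. Unless stated otherwise, $S$ is sufficiently large, and $c,C$ denote positive constants that depend only on $K$ and the data density.

## 2 Background on Discrete Diffusion and Sampling Uncertainty

### 2.1 Discrete diffusion and its samplers

Let $\Omega=\{1,\dots,S\}^K$, $N=S^K$ and $d(x,y)=\sum_l|x_l-y_l|$. The forward process of [2] has marginals $p_t$ satisfying
$$\partial_tp_t(x)=\sum_{y:\,d(x,y)=1}\big(p_t(y)-p_t(x)\big).\tag{1}$$
We call $m_t=Np_t$ the *mass*. The horizon is any finite $T\ge S^2$, so it is at least of the order of the mixing time.

A *sampler* is a continuous-time Markov chain $X_t$ on $\Omega$, run from $t=T$ down to $t=0$, with $X_t\sim p_t$ for every $t$. Its rates $R_t(x,y)$ are bounded and piecewise continuous, but may be arbitrarily large. In terms of the *flux* $F_t(x,y)=m_t(x)R_t(x,y)$, the condition on the marginals is
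$$\partial_tm_t(x)=\sum_{y\ne x}\big(F_t(x,y)-F_t(y,x)\big).\tag{2}$$
A sampler has *range* $r\ge1$ if $R_t(x,y)=0$ whenever $d(x,y)>r$. DPF is the sampler of range 1 with $F_t(x,y)=(m_t(y)-m_t(x))_+$ for neighbors $x,y$.

### 2.2 Conditional standard deviation

Let $|\cdot|$ be the Euclidean norm. Following [2], put
$$\sigma(x)^2=\mathbb E\Big[\big|X_0-\mathbb E[X_0\mid X_T=x]\big|^2\,\Big|\,X_T=x\Big],\qquad \mathrm{CSD}=\sum_xp_T(x)\,\sigma(x).$$
The *trajectory length* is the total $d$-length of all jumps. Its expectation is at least the optimal transport cost $W=W_1(p_T,p_0)$ for the metric $d$.

### 2.3 Data distributions

We fix a positive, nonconstant density
$$\rho(u)=\sum_{k\in\mathbb N_0^K}c_k\prod_{l=1}^K\cos(\pi k_lu_l),\qquad u\in[0,1]^K,\quad c_0=1,$$
whose coefficients decay faster than every power of $|k|$. The data distribution is its quantization, $p_0(x)\propto\rho\big((x-\tfrac12\mathbf 1)/S\big)$. For example, $\rho$ can be any finite dataset in the cube, smoothed by reflected Brownian motion for a fixed positive time.

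By Lemma B.3, there are constants $0<a\le1\le b$ and $\eta>0$ such that
$$a\le m_t(x)\le b\quad\text{for all }t,x,\qquad W\ge\eta S.\tag{3}$$

## 3 Lower bounds on uncertainty

### 3.1 The uncertainty of the discrete probability flow

DPF makes about $S$ jumps, and each adds a constant amount of variance.

**Proposition 1.** *For every $K\ge1$, DPF satisfies $c\sqrt S\le\mathrm{CSD}\le C\sqrt S$.*

### 3.2 A lower bound for all Markov samplers

The need to split mass does not force a large CSD. List $\Omega$ along a Hamiltonian path, draw one uniform variable $U$, and let $X_t$ be the $U$-quantile of $p_t$. This process has the right marginals and, by (3), CSD at most $b/a+1$. However, it remembers $U$. A growing lower bound must therefore use the Markov property, and the next estimate does so.

**Proposition 2.** *Consider a sampler of range $r$ for any path of marginals with $a\le m_t\le b$, not necessarily solving (1). Then for $x\ne y$,*
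$$\mathbb P(X_0=y\mid X_T=x)\le\frac{6b}{a}\sqrt{\frac r{d(x,y)}}.$$

The proof works on any finite metric space. The order is sharp: a Poisson walk on a long directed cycle preserves the uniform law, and at time $j$ it has made exactly $j$ steps with probability about $(2\pi j)^{-1/2}$.

Thus a seed that travels a distance of order $S$ is spread over at least about $\sqrt{S/r}$ states. In $K$ dimensions, these cannot fit in a ball of radius much smaller than $(S/r)^{1/(2K)}$.

**Proposition 3.** *For any path of marginals satisfying (3), every sampler of range $r$ has*
$$\mathrm{CSD}\ge c\,(S/r)^{1/(2K)}-\tfrac14,$$
*where $c>0$ depends only on $K,a,b,\eta$.*

In one dimension, long jumps do not help.

**Proposition 4.** *Let $K=1$. For any path of marginals satisfying (3), every sampler, of any range, has $\mathrm{CSD}\ge c\sqrt S-C$, where $c,C$ depend only on $a,b,\eta$.*

Hence DPF is optimal up to a constant factor when $K=1$.

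## 4 Samplers with minimal uncertainty

In this section $K\ge2$ and $S$ is a power of two. Let $D\ge2$ be the smallest power of two such that
$$\sum_{|k|_\infty\ge D}|c_k|\le S^{-4}.\tag{4}$$
We always have $D=S^{o(1)}$. Moreover, $D=O(\log S)$ if the coefficients decay exponentially, and $D=O(1)$ if $\rho$ is a cosine polynomial.

### 4.1 Sampling along coils

The grid can be divided into closed curves of length $S^{1+o(1)}$ whose masses are almost constant in time. The marginals can therefore be realized by moving mass almost entirely along these curves. We bundle neighboring curves into a tube and traverse the tube by one tightly wound path, a *coil*. The sampler then makes more jumps than DPF, but their fluctuations cause less displacement.

**Proposition 5.** *There is a sampler of range $2K$ with $\sigma(x)\le S^{1/(K+1)+o(1)}$ for every seed $x$.*

### 4.2 Attaining the lower bound

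Proposition 5 already improves on DPF by a power of $S$, but a coil spreads each seed over many more than $\sqrt S$ states. The optimal sampler first moves along single curves. It then packs the content of each curve into a short piece of a coil, using circulations that leave the marginals unchanged.

**Proposition 6.** *There is a sampler of range $12K$ with*
$$\mathrm{CSD}\le C\,D^K\,S^{1/(2K)}\log^2S$$
*and expected trajectory length at most $CD^{K-1}S$.*

Together with Proposition 3, this gives, for every fixed $r\ge12K$,
$$\inf_{\text{samplers of range }r}\mathrm{CSD}=S^{1/(2K)+o(1)}.$$
For exponentially decaying coefficients, the two bounds differ by a power of $\log S$. For cosine polynomials, the expected trajectory length is also within a constant factor of the optimal transport cost.

## 5 Related Work

DPF, the CSD and the question studied here come from [2], where the reduction of the CSD is shown experimentally. Yuan et al. [3] relate the stochasticity of DPF and other samplers to error correction. Guo et al. [4] study the minimal jump rate compatible with a probability path. Jang et al. [5] reduce the variance of jump counts. Gourevitch et al. [6] obtain a deterministic sampler by adding continuous variables to the state. Our lower bounds quantify the cost of having no such variables. We know of no earlier lower bound on the CSD that grows with $S$, and of no earlier Markov sampler on $\Omega$ that improves the order achieved by DPF.

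Proposition 1 is a version of the familiar square-root fluctuation of upwind schemes, which Delarue and Lagoutière [7] analyzed through Markov chains. The closest result to Proposition 2 is the theorem of Gollin et al. [8] that symmetric averaging on a graph delivers at most a fraction $1/(j+1)$ of a unit mass to a vertex at distance $j$. Proposition 2 also allows circulations and changing marginals. Its proof uses the classical voter model duality [9] and the martingale property of the size of a voter cluster (see, e.g., [10]).

Our curves are built on the principle of Korobov's lattice quadrature rules. Making a Markov clock precise by using many states is also classical [11]. Czartowski et al. [12] approximate permutations by Markovian dynamics with an auxiliary memory. Our construction has no auxiliary states, uses only local jumps, and follows prescribed marginals.

## 6 Discussion

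We have found the exponent of the minimal uncertainty for Markov samplers with bounded jumps. The result concerns fixed $K$ and large $S$, so it says nothing about binary data. The constructions show what is possible and are not practical algorithms: they use global knowledge of the marginals, and Proposition 6 uses very large rates.

Several questions remain open. The upper bounds need smooth data and range larger than 1, whereas the lower bounds need neither. For $K\ge2$ we do not know the optimal order when jumps are unrestricted. Finally, Proposition 6 controls the average over seeds, as the CSD requires. For the worst seed, we only show that the optimal exponent lies between $1/(2K)$ and $1/(K+1)$.

# Appendix

## A Overview of the optimal sampler

The sampler of Proposition 6 has two stages. The first moves mass along curves called *rows*. It spreads each seed over about $\sqrt S$ consecutive states of one row. The second stage transfers the content of each row to a piece of a coil, called a *bin*, in which $\sqrt S$ consecutive states have diameter about $S^{1/(2K)}$. A transfer joins the row and the bin into one loop and rotates that loop.

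The difficulty is at the ends of the rows. A fraction of about $S^{-1/2}$ of the seeds may miss the bin. If they ended at arbitrary places, they would contribute about $\sqrt S$ to the CSD and cancel the gain. We therefore catch them in reusable loops called *carriers*. Over a long period, a carrier serves only bins that are close to one another. At the end of that period it serves a slightly larger bin, which collects everything it has caught.

## B Theorems and estimates used in the proofs

**Theorem B.1** (Freedman's inequality in continuous time; see [13]). *Let $M$ be a martingale with $M_0=0$, jumps of size at most $B$, and predictable quadratic variation at most $\Lambda$. Then*
$$\mathbb P(\sup|M|\ge u)\le2\exp\big(-u^2/(2\Lambda+2Bu)\big).$$

In particular, if $B\le C$ and $\Lambda\ge\log S$, then $\sup|M|\le C\sqrt{\Lambda\log S}$ with probability at least $1-S^{-2}$.

**Theorem B.2** (Sekanina; Karaganis [14]). *The vertices of a finite connected graph have a cyclic order in which consecutive vertices are at distance at most 3.*

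Put $\phi_k(x)=\prod_l\cos\big(\pi k_l(x_l-\frac12)/S\big)$ and $\gamma_k=\sum_l4\sin^2(\pi k_l/2S)$. As a function on $\mathbb Z^K$, $\phi_k$ is unchanged by a unit step out of $\Omega$. Hence it is an eigenfunction for (1), and
$$m_t=Z^{-1}\sum_kc_ke^{-\gamma_kt}\phi_k,\tag{5}$$
where $Z\to1$ is the grid average of $\rho$. We use (5) to extend $m_t$ to $\mathbb Z^K$.

**Lemma B.3.** *The bounds (3) hold. The function $g(t)=2\sum_k|c_k|\gamma_ke^{-\gamma_kt}$ satisfies $\int_0^\infty g\le C$. The time derivative and all second differences of $m_t$ are bounded by $g(t)$. Its first differences are bounded both by $Sg(t)$ and by $C/S$. The same derivative and difference bounds hold for every partial sum of (5).*

*Proof.* Second differences of $\phi_k$ are bounded by $\gamma_k$, and first differences by $\sqrt{\gamma_k}\le\pi|k|/S$. A nonzero $\gamma_k$ is at least $4/S^2$, so $\sqrt{\gamma_k}\le S\gamma_k$. Summing over $k$ gives the derivative and difference bounds. Also $\int g\le2\sum|c_k|$.

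The bounds on $m_t$ hold at $t=0$ with $a=\frac12\min\rho$ and $b=2\max\rho$, and persist by the maximum principle. Finally, fix $k\ne0$ with $c_k\ne0$. Then
$$\sum_x(p_0-p_T)(x)\phi_k(x)=(1-e^{-\gamma_kT})\sum_xp_0(x)\phi_k(x).$$
The last sum has a nonzero limit, $\gamma_kT\ge4$, and $\phi_k$ is $C/S$-Lipschitz. Thus $W\ge\eta S$. ∎

Since $\Omega$ has diameter $O(S)$, for any fixed set $H\subseteq\Omega$ we also have
$$\mathbb P(X_0\in H\mid X_T=x)\ge1-CS^{-2}\quad\Longrightarrow\quad\sigma(x)\le\operatorname{diam}H+C'.\tag{6}$$

## C Proofs

### C.1 Proof of Proposition 1

The rate from $x$ to $x\pm e_l$ is $(m_t(x\pm e_l)-m_t(x))_+/m_t(x)$. This formula also holds at the boundary, where it gives zero for steps out of $\Omega$. By Lemma B.3, each rate is at most $CSg(t)$ and is $Cg(t)$-Lipschitz in $x$. Let $\Lambda_t(x)$ be the total rate and $\beta_t(x)=\sum_yR_t(x,y)(y-x)$ the drift.

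Run two independent copies $X,X'$ from the seed $x$, and set $f(s)=\mathbb E|X_{T-s}-X'_{T-s}|^2$. With $t=T-s$,
$$f'(s)=2\,\mathbb E\big\langle X_t-X'_t,\ \beta_t(X_t)-\beta_t(X'_t)\big\rangle+2\,\mathbb E\Lambda_t(X_t).$$
The first term has absolute value at most $Cg(t)f(s)$. Let $L(x)$ be the expected number of jumps from the seed $x$. Gronwall's inequality, applied in both directions, gives
$$cL(x)\le f(T)=2\sigma(x)^2\le CL(x).$$
We have $L(x)\le CS$, which gives the upper bound. We also have $\sum_xp_T(x)L(x)\ge W\ge\eta S$ and $\sqrt{L(x)}\ge L(x)/\sqrt{CS}$, which give the lower bound. ∎

### C.2 Proof of Proposition 2

Fix $\xi_0\subseteq\Omega$. Define a random set $\xi_t$, with $t$ increasing, as follows. At rate $R_t(x,z)$, the state $x$ copies the membership status of $z$. The functions $\mathbb P(x\in\xi_t)$ and $\mathbb P(X_0\in\xi_0\mid X_t=x)$ both solve
$$\partial_tu_t(x)=\sum_zR_t(x,z)\big(u_t(z)-u_t(x)\big),\qquad u_0=\mathbf 1_{\xi_0}.$$
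Therefore
$$\mathbb P(x\in\xi_T)=\mathbb P(X_0\in\xi_0\mid X_T=x).\tag{7}$$

Let $M_t=m_t(\xi_t)-m_0(\xi_0)$. Its drift is
$$\sum_{x\in\xi_t}\partial_tm_t(x)+\sum_{x,z}F_t(x,z)\big(\mathbf 1_{\xi_t}(z)-\mathbf 1_{\xi_t}(x)\big),$$
which vanishes by (2). So $M$ is a bounded martingale. At every change of $\xi$ it jumps by an amount between $a$ and $b$ in absolute value. Let $\nu_t$ count these changes up to time $t$, and put $G=\mathbb E|M_T|$ and $\kappa=b/a$.

**Lemma C.1.** *For real $j\ge\kappa^2$, we have $\mathbb P(\nu_T\ge j)\le3G/(a\sqrt j)$.*

*Proof.* Put $\theta=a\sqrt j\ge b$. Let $\tau$ be the first time that $|M|\ge\theta$, or $T$ if there is none. Then $|M_\tau|\le2\theta$, and $\mathbb E|M_\tau|\le G$ by optional stopping. The quadratic variation up to $\tau$ is at least $a^2\nu_\tau$, so $a^2\mathbb E\nu_\tau\le\mathbb EM_\tau^2\le2\theta G$. Hence
$$\mathbb P(\nu_T\ge j)\le\mathbb P(|M_\tau|\ge\theta)+\mathbb P(\nu_\tau\ge j)\le\frac G\theta+\frac{2\theta G}{a^2j}=\frac{3G}\theta.\qquad∎$$

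*Proof of Proposition 2.* Take $\xi_0=\{y\}$. Then $G\le\mathbb E\,m_T(\xi_T)+m_0(y)=2m_0(y)\le2b$. Each change increases the largest distance from $y$ to a point of $\xi$ by at most $r$. Thus $x\in\xi_T$ requires $\nu_T\ge d(x,y)/r$. If $d(x,y)/r\ge\kappa^2$, apply (7) and Lemma C.1. Otherwise the claimed bound exceeds 1. ∎

### C.3 Proof of Proposition 3

Fix a seed $x$. Write $\sigma=\sigma(x)$, let $\bar x$ be the conditional mean of $X_0$, and put $\delta=\mathbb E[d(x,X_0)\mid X_T=x]$. Then $\delta\le|x-\bar x|_1+\sqrt K\sigma$.

By Chebyshev's inequality, the states $y$ with $|y-\bar x|\le2\sigma$ have total conditional probability at least $3/4$. There are at most $(4\sigma+1)^K$ of them, and each satisfies $d(x,y)\ge\delta-3\sqrt K\sigma$. So either $\sigma\ge\delta/(6\sqrt K)$, or Proposition 2 gives
$$\tfrac34\le(4\sigma+1)^K\cdot6\kappa\sqrt{2r/\delta}.$$
In both cases $4\sigma+1\ge c(\delta/r)^{1/(2K)}$.

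Since $\delta\le KS$, we have $\delta^{1/(2K)}\ge\delta\,(KS)^{1/(2K)-1}$. The average of $\delta$ over seeds is at least $W\ge\eta S$, so averaging proves the claim. ∎

### C.4 Proof of Proposition 4

For $1\le k<S$, use the process of Section C.2 with $\xi_0=\{1,\dots,k\}$, and write $G_k$ for $G$. Put $\Delta_k=|p_T(\xi_0)-p_0(\xi_0)|\le1$. In one dimension, $\sum_k\Delta_k=W$.

We first bound $G_k$ from below. Since $|m_T(\xi_T)-m_T(\xi_0)|\le b\nu_T$, we have $S\Delta_k\le|M_T|+b\nu_T$. With $j=S\Delta_k/(2b)$, it follows that $|M_T|\ge bj$ or $\nu_T\ge j$. If $j\ge\kappa^2$, Lemma C.1 gives
$$1\le\frac{G_k}{bj}+\frac{3G_k}{a\sqrt j}\le\frac{4G_k}{a\sqrt j}.$$
So for every value of $j$,
$$G_k\ge\frac a4\big(\sqrt j-\kappa\big)\ge\frac a4\Big(\Delta_k\sqrt{S/(2b)}-\kappa\Big).$$

We now bound $G_k$ from above. Let $u_k(x)=\mathbb P(X_0\le k\mid X_T=x)$. By (7) and $\mathbb EM_T=0$,
$$G_k=\mathbb E\Big|\sum_xm_T(x)\big(\mathbf 1_{\xi_T}(x)-u_k(x)\big)\Big|\le\sum_xm_T(x)\,2u_k(x)\big(1-u_k(x)\big).$$
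For two independent outputs $X_0,X_0'$ from the seed $x$,
$$\sum_k2u_k(x)\big(1-u_k(x)\big)=\mathbb E|X_0-X_0'|\le\sqrt2\,\sigma(x).$$
Summing both bounds over $k$ yields
$$\sqrt2\,S\cdot\mathrm{CSD}\ge\frac a4\Big(W\sqrt{S/(2b)}-\kappa S\Big).$$
The claim follows from $W\ge\eta S$. ∎

### C.5 Proof of Proposition 5

Write $m_t=\bar m_t+\tilde m_t$, where $\bar m_t$ contains the terms of (5) with $|k|_\infty<D$. Both parts solve (1). By (4), $|\tilde m_t|\le2S^{-4}$. The nonconstant terms of $\bar m_t$ have grid average zero, so $|Z-1|\le S^{-4}$. As in Lemma B.3, the largest first difference of $\tilde m_t$ has time integral at most $2S^{-3}$.

Put $q=D^{K-1}$ and $n=qS$, and define
$$\Sigma=\{0,\dots,S/q-1\}\times\{0,\dots,S-1\}^{K-2},\qquad V=\mathbb Z_n\times\Sigma.$$
We give $V$ its nearest-neighbor graph structure, cyclic in the first coordinate.

**Lemma C.2.** *There is a bijection $V\to\Omega$ that maps adjacent points to points at distance at most $2K$ and has the following property. If $I\subseteq\mathbb Z_n$ is invariant under translation by $S/D$, then $\bar m_t(I\times\{z\})=|I|/Z$ for all $z\in\Sigma$ and all $t$.*

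*Proof.* Map $(i,z_2,\dots,z_K)\in V$ to $y\in\mathbb Z_S^K$ by
$$y_1=i,\qquad y_l=z_l+\lfloor iD^{l-2}/q\rfloor\quad(2\le l\le K).$$
This is well defined for $i$ modulo $n$. Write $i=i_0+Si_1$ with $0\le i_0<S$ and $0\le i_1<q$. Then $y_1$ determines $i_0$. Next, $y_2-\lfloor i_0/q\rfloor=z_2+i_1S/q$ determines $i_1$ and $z_2$, and the other $z_l$ follow. So the map is a bijection. A step in $V$ changes each $y_l$ by at most one.

Now fold each coordinate. Put $x_l=2y_l+1$ for $0\le y_l<S/2$, and $x_l=2(S-y_l)$ for $S/2\le y_l<S$. This is a bijection $\mathbb Z_S\to\{1,\dots,S\}$ that at most doubles distances. It satisfies
$$\cos\big(\pi k_l(x_l-\tfrac12)/S\big)=\cos\big(2\pi k_l(y_l+\tfrac14)/S\big).$$
Hence $\phi_k$ is a linear combination of the characters $e^{2\pi\mathrm i\,j\cdot y/S}$ with $j_l=\pm k_l$.

Let $0<|j|_\infty<D$. Translating $i$ by $S$ preserves $I$ and multiplies the character by
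$$\exp\big(2\pi\mathrm i\,(j_2+Dj_3+\dots+D^{K-2}j_K)/D^{K-1}\big).$$
Successive reduction modulo $D$ shows that this factor is 1 only if $j_2=\dots=j_K=0$. In that case, translating $i$ by $S/D$ multiplies the character by $e^{2\pi\mathrm ij_1/D}\ne1$. Either way, its sum over $I\times\{z\}$ vanishes. Only the constant term of $\bar m_t$ remains. ∎

From now on we identify $\Omega$ with $V$. Distances are measured in $V$, and distances in $\Omega$ are at most $2K$ times larger.

Suppose that $V$ is partitioned into rooted trees whose edges have length at most 2, and that the $\bar m_t$-mass of each tree is independent of $t$. Let $J_t(v)$ be the time derivative of the $\bar m_t$-mass of the subtree rooted at $v$. Send flux $J_t(v)_+$ from $v$ to its parent, and flux $J_t(v)_-=(-J_t(v))_+$ in the other direction. The net outflow at $v$ is then $\partial_t\bar m_t(v)$. Add the flux $(\tilde m_t(y)-\tilde m_t(x))_+$ from $x$ to $y$ for all neighbors $x,y$ in $\Omega$. The total flux satisfies (2), and we call the result the *forest sampler*.

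**Lemma C.3.** *Suppose one of the trees is a path $v_1,\dots,v_L$, rooted at $v_L$, with $S\le L\le S^2$. Put $\alpha_t(j)=\sum_{i\le j}\bar m_t(v_i)$. From the seed $v_j$, with probability at least $1-CS^{-2}$, the forest sampler ends at a state $v_{j'}$ with*
$$|\alpha_0(j')-\alpha_T(j)|\le C\sqrt{L\log S}.$$

*Proof.* A jump caused by $\tilde m_t$ occurs with probability at most $CS^{-3}$, so we may suppress these jumps. Let $j_t$ be the index of the current state. Write $J_j=\partial_t\alpha_t(j)$, so that $J_0=J_L=0$. As $t$ decreases, the drift of $\alpha_t(j_t)$ at index $j$ is
$$-J_j+(J_j)_+\frac{\bar m_t(v_{j+1})}{m_t(v_j)}-(J_{j-1})_-\frac{\bar m_t(v_j)}{m_t(v_j)},$$
with the second term absent for $j=L$.

By Lemma B.3, both ratios are $1+O(1/S)$, while $|J_j|\le Lg(t)$ and $|J_j-J_{j-1}|\le g(t)$. The drift is therefore $(J_j)_--(J_{j-1})_-+O(Lg(t)/S)$. Its absolute value has integral at most $C(1+L/S)\le C\sqrt L$.

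The martingale part has bounded jumps, which occur at rate at most $CLg(t)$. Its predictable quadratic variation is thus at most $CL$, and Theorem B.1 applies. ∎

Let $h$ be a power of two dividing $S/q$, and put $A=h^{K-1}$. Partition $\Sigma$ into cubes of side $h$, called *cells*. A *tube* is the product of $\mathbb Z_n$ with a cell. The *coil* of a tube lists its cross-sections in the order $i=0,\dots,n-1$. It traverses them along a fixed Hamiltonian path of the cell, alternately forward and backward. Consecutive states of a coil are adjacent, and
$$\text{states at most $s$ places apart in a coil are at distance at most }C(h+s/A).\tag{8}$$

*Proof of Proposition 5.* Choose $h$ within a factor of two of $(n\log S)^{1/(K+1)}$. By Lemma C.2, each coil has constant $\bar m_t$-mass. So the coils define a forest sampler, which has range $2K$. Their length is $L=nA=S^{2K/(K+1)+o(1)}\le S^2$.

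By Lemma C.3, with probability $1-O(S^{-2})$ the output lies among $C\sqrt{nA\log S}\le CAh$ consecutive coil states determined by the seed. By (8) and (6), $\sigma(x)\le Ch$. ∎

### C.6 Proof of Proposition 6

We keep the notation of Section C.5 but choose a different $h$. Put $\lambda=\sqrt{n\log S}$, and let $h$ be the power of two with
$$\lambda^{1/K}\le h<2\lambda^{1/K},\qquad\text{so that}\qquad\lambda\le Ah\le2^K\lambda.$$
Put $w=C_1\lambda A$, where the constant $C_1$ is fixed in Step 5. Then $w=O(n\log S/h)=o(n)$. For $S$ large enough, the constants $C$ in Steps 1–5 do not depend on $C_1$.

Partition $\Sigma$ into cubes of side $h^3$, called *districts*. This is possible because $h^3=S^{3/(2K)+o(1)}\le S/q$. Each district contains $A^2$ cells, and hence $A^2$ tubes.

**Step 1: the first stage.** The *corridor* is the set of states $(i,z)$ with $i$ divisible by $S/D$. The *row* at $z$ consists of the other states of $\mathbb Z_n\times\{z\}$, in order of increasing $i$. It has $n'=n(1-D/S)$ states. By Lemma C.2, the corridor and all rows have constant $\bar m_t$-mass. Each row has $m_0$-mass $n'+o(1)$.

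Number the tubes district by district, and the rows tube by tube, starting from 1. The corridor together with row 1 is connected and has a spanning tree of depth at most $Cn$. The first stage is the forest sampler defined by this tree and by all other rows, regarded as paths.

A sampler's expected number of jumps is $N^{-1}\int\sum_{x,y}F_t(x,y)\,dt$. All our trees have depth at most $Cn$, so $\sum_v|J_t(v)|\le CnNg(t)$. The first stage therefore makes at most $Cn$ jumps on average.

We describe the second stage with the masses frozen at $m=m_0$. Step 7 combines the two stages into one sampler.

**Step 2: bins and carriers.** Tube 1 is reserved. In every other tube, form the coil using only the cross-sections outside the corridor. Its steps have length at most 2, and (8) still holds. Its mass is $A(n'+o(1))$.

Cut this coil into consecutive pieces, called *bins*, whose masses are within $b$ of an equal share. In the last tube of each district use $A-A_0$ bins, where $A_0=\lceil8Aw/n\rceil=o(A)$, and call them *large*. In the other tubes use $A$ bins. The share of a large bin is at least $(1+8w/n)(n'-1)$. Hence, for every bin $B$,
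$$n'-b-1\le m(B)\le2n,\qquad\text{and}\qquad m(B)\ge n'+3w\ \text{ if $B$ is large}.\tag{9}$$

Let $\ell$ be the smallest power of two with $\ell\ge8n/(aA)$. Split $\{0,\dots,n-1\}$ into $n/\ell\le A$ intervals of length $\ell$. Assign to each interval its own row of tube 1, called its *carrier*. A bin is *served* by the carrier whose interval contains the $i$-coordinate of the bin's first state.

Over one interval a coil has between $4n/a$ and $16n/a$ states. A bin has between $n/(2b)$ and $2n/a$ states. Consequently:

- Each carrier serves at least one and at most $C$ bins in each unreserved tube.
- The bins served by one carrier in one district lie in a set of diameter at most $C(n/A+h^3)$.

**Step 3: the schedule.** Number the bins tube by tube, along the coils. Let
$$\Delta=A+A_0|\Sigma|/A^3$$
be the number of rows minus the number of bins. We perform one *transfer* for each bin, in order. Transfer $k$ uses bin $k$, its carrier, and row $k+\Delta+A$. For the last $A$ bins this row does not exist, and we regard it as empty.

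If bin $k$ lies in tube $s$, then $k>(s-1)A-\Delta$, so $k+\Delta+A>sA$. Thus the row of a transfer always lies in a later tube than its bin.

A transfer also uses a *wire*. Let the carrier be at $z_0$ and the row at $z$, and let $(i_*,z_*)$ be the last state of the bin. The wire is the union of

- shortest paths in $\{0\}\times\Sigma$ from $(0,z_0)$ to $(0,z_*)$ and, if the row exists, to $(0,z)$;
- the segment $\{(i,z_*):i_*<i<n\}$.

The wire is connected and has at most $Cn$ states. It is adjacent to, and disjoint from, the carrier, the row and the bin. Its states outside the corridor come after the bin in the same coil. It follows that:

- A transferred row is not used in the second stage before its own transfer.
- A bin is not used after its own transfer.
- A carrier is used only in the transfers of the bins it serves.

**Step 4: one transfer.** A *loop* is a cyclically ordered set of states. Rows and carriers are loops with steps of length at most 2. By Theorem B.2, the wire is a loop with steps of length at most 3. We make a bin into a loop by going out through its odd-numbered states and back through its even-numbered states. These steps have length at most 4.

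Represent a loop by a circle on which the states, in order, own half-open arcs of length $m(v)$. The sampled particle sits at the beginning of the arc of its current state. The active loop has a distinguished point, the *marker*, and we call the opposite point the *antipode*. The *position* of the particle is its signed distance from the marker.

To *rotate* the loop, put unit flux from each state to its successor and move the marker forward at unit speed. This flux has zero net outflow at every state. The particle advances by $m(v)$ at rate $1/m(v)$, so its mean speed equals that of the marker. Modulo the circumference, its position therefore changes by the increments of a martingale with jumps at most $b$ and variance rate at most $b$.

We use two operations. Each begins with a rotation by less than one turn.

- To *insert* another loop at the marker, take adjacent states $v$ in the active loop and $v'$ in the other loop. Rotate until the marker is at the end of the arc of $v$. Exchange the successors of $v$ and $v'$, which inserts the other loop as one arc. Put the marker at the midpoint of that arc.
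- To *remove* the most recently inserted loop at the marker, rotate until the marker is at the midpoint of its arc. Undo the exchange of successors, and put the marker at the resulting seam.

Insertion and removal at the antipode are defined in the same way, with the antipode in place of the marker. A transfer starts with the carrier as the active loop and performs six operations:

1. Insert the wire at the antipode.
2. Insert the row at the marker, using $v=(0,z)$ and $v'=(n-1,z)$.
3. Insert the bin at the antipode.
4. Remove the bin at the marker.
5. Remove the row at the antipode.
6. Remove the wire at the antipode.

For an empty row, skip operations 2 and 5. Each carrier starts with an arbitrary marker and keeps its marker from one transfer to the next. The whole schedule is deterministic.

An insertion increases the longest step of the two loops by at most one. All steps therefore have length at most 6 in $V$, and at most $12K$ in $\Omega$.

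Each rotation lasts at most $Cn$ and involves at most $Cn$ states. There are at most $6|\Sigma|=6N/n$ rotations. So the second stage also makes at most $Cn$ jumps on average.

**Step 5: particles that miss their bin end nearby.** Fix a seed in a transferred row $P$, and condition on an outcome of the first stage that satisfies Lemma C.3. The particle is then still in $P$ when the transfer of $P$ begins.

Consider that transfer and all later transfers of the same carrier into the same district. There are at most $CA^2$ of them, and the last one has a large bin. Let $M$ accumulate the martingale increments of Step 4 over these transfers, whenever the particle is in the active loop. By Theorem B.1, with probability at least $1-2S^{-2}$,
$$|M|\le C\lambda\ \text{ during the transfer of }P,\qquad|M|\le C\lambda A\ \text{ throughout}.\tag{10}$$
We claim that, on this event, the particle ends in the bin of one of these transfers.

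Between operations 2 and 4 of a transfer with row $P'$, call the interval of positions $[-m(P')/2,\,m(P')/2]$ the *core*. At all other times the core is $\{0\}$. The *depth* of the particle is the distance from its position to the core. It is zero when $P$ is inserted.

The part of the active loop outside the core always has length at least the mass of the carrier, which is at least $n/2>4w$. So while the depth is at most $w$, the particle is far from the antipode, and the operations have the following effects apart from their rotations.

- Operations 1, 3, 5 and 6 neither remove the particle nor change its position.
- Operation 2 of a later transfer preserves its depth and its side of the core.
- Operation 4 either leaves it in the bin $B$ for good, or preserves its side and reduces the absolute value of its position by $m(B)/2$. In the second case the depth increases by at most $b+1$, by (9).

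The particle cannot change sides without having depth at most $b$. After the last time this happened, its depth has changed only through operation 4 and through the increments of $M$, taken with a fixed sign. Hence, up to and including the first time the depth reaches $w$, it is at most
$$C+2\sup|M|+CA^2\le C_2\lambda A.$$
Choose $C_1=C_2+1$. Then the depth never reaches $w$.

Suppose that the particle is still in the active loop when a large bin $B$ is removed. By (9), its position has absolute value at most $(n'+1)/2+w<m(B)/2$. So it is left in $B$, which proves the claim.

By Step 2 and (6), every seed in a transferred row satisfies
$$\sigma(x)\le C(n/A+h^3).\tag{11}$$

**Step 6: the CSD.** Call the seed $v_j$ of a transferred row *central* if $C_3\lambda\le\alpha_T(j)\le n'-C_3\lambda$, where $C_3$ is a large constant. Operation 2 inserts the row in its original order. By Lemma C.3 and (10), with probability $1-O(S^{-2})$, the position when the row's own bin is removed is
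$$\alpha_T(j)-n'/2+O(\lambda).$$
For a central seed and large $C_3$, this position lies in the arc of the bin, by (9). The output then lies among $C\lambda$ consecutive states of the bin's loop, determined by the seed. These states are at most $C\lambda$ places apart in the coil. By (8) and (6), $\sigma(x)\le C(h+\lambda/A)\le Ch$.

Since $p_T\le b/N$, the three kinds of seeds contribute to the CSD as follows.

*Central seeds* contribute at most $Ch$.

*The other seeds of transferred rows* have probability at most $C\lambda/n$. By (11) and $h^2\le h^K\le C\lambda$, they contribute at most
$$C\frac\lambda n\Big(\frac nA+h^3\Big)\le C\Big(h+\frac{h\lambda^2}n\Big)\le Ch\log S.$$

*The remaining seeds* lie in the corridor or in the first $\Delta+A$ rows. Their fraction of all states is at most
$$\frac DS+\frac{2A}{|\Sigma|}+\frac{8w}{nA^2}+\frac1{A^3}.$$
Here $D\le q$ and $A/|\Sigma|=q(h/S)^{K-1}\le qh/S$. Also $w/(nA^2)=C_1\lambda/(nA)\le C_1h/n$. Since $K\ge2$, we have $A^{-3}\le h^{1-2K}\le h/\lambda^2\le h/n$. The fraction is therefore at most $Cqh/S$. As $\sigma\le\sqrt K\,S$ always, these seeds contribute at most $Cqh$.

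Altogether, the two stages have
$$\mathrm{CSD}\le C(q+\log S)\,(qS\log S)^{1/(2K)}\le CD^KS^{1/(2K)}\log^2S.\tag{12}$$

**Step 7: one sampler with exact marginals.** Let $F^{(1)}_t$ be the flux of the first stage. Let $F^{(2)}_\theta$, $0\le\theta\le\Theta$, be the flux of the successive rotations. For $0<\varepsilon<T$ define
$$F_t=F_t^{(1)}+\mathbf 1_{\{t\le\varepsilon\}}\,\frac\Theta\varepsilon\,F^{(2)}_{\Theta(1-t/\varepsilon)}.$$
The added flux has zero net outflow at every state. So (2) holds exactly, and $F_t$ defines a sampler of range $12K$. Its expected number of jumps is the sum of those computed in Steps 1 and 4. Its expected trajectory length is thus at most $Cn=CD^{K-1}S$.

Let $\varepsilon\to0$ with $S$ fixed. After the time change $\theta=\Theta(1-t/\varepsilon)$, the rates on $[0,\varepsilon]$ converge uniformly to $F^{(2)}_\theta(x,y)/m_0(x)$. The transition matrix from $T$ to $0$ therefore converges to that of the first stage followed by the second. The CSD is a continuous function of this matrix. Hence (12) holds, with a larger constant, for all sufficiently small $\varepsilon$. ∎
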